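# The Size of Branch-and-Bound Proofs for Integer Knapsacks under Variable and Sparse Branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly the least number of nodes that branch-and-bound (B&B) with variable branching needs to prove an equality-constrained integer knapsack infeasible. We then allow arbitrary split disjunctions on at most $s$ of the $n$ variables. For fixed $n>s$ and relatively prime knapsack coefficients bounded by $A$, the worst-case tree size is $\Omega(A^{2(n-s)/(s+1)})$. We determine the best exponent to within 1 in all cases, and exactly when $s=1$, $s=n-1$, or $n \bmod (s+1)>(s+1)/2$.

**Keywords:** integer knapsack, branch-and-bound proofs, sparse disjunctions, Frobenius number.

## 1 Introduction

When linear programming-based branch-and-bound (B&B) is run on an infeasible integer program, its tree is a proof of infeasibility. The size of the smallest such tree limits what any branching rule can achieve. Jeroslow [10] and Chvátal [4] showed that this size can be exponential for 0–1 knapsacks when one branches on variables.

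Krishnamoorthy [14] considered the equation $a_1x_1+\dots+a_nx_n=a_0$ in nonnegative integers, with $a_1<\dots<a_n$. Put $V=a_0^{n-1}/((n-1)!\,a_2\cdots a_n)$. He gave the lower bounds $4V$ for binary branching and $V$ for integer branching. His upper bounds exceed these by a factor of about $2^{n(n+1)/2}a_0/(na_1)$. For the decomposable knapsacks $a=pM+r$ of Aardal and Lenstra [2], the lower bounds grow as $M^{n-1}$. Krishnamoorthy and Pataki [15] proved further lower bounds for variable branching, on knapsacks that a single general disjunction refutes.

Later work has treated general disjunctions [5, 6, 9]. The lower bounds there need $n$ to grow, since Lenstra's algorithm [16] yields trees whose size is bounded in terms of $n$ alone. Between the two extremes lie the disjunctions with at most $s$ nonzero coefficients, which keep the linear programs sparse [3, 7]. The closest earlier result is due to Basu, Conforti, Di Summa and Jiang [3]. For $s\le n/2$, they proved that Jeroslow's 0–1 problem needs $\Omega(2^{n/(2s)})$ nodes.

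We improve the results of [14] in two ways. First, we give an exact formula for the smallest variable-branching tree of every infeasible instance (Theorem 4.1). Second, we extend the bound $M^{n-1}$ to every sparsity $s<n$. For each sufficiently large Fibonacci number $M$, we construct knapsacks with coefficients between $M$ and $nM$ that need

$$n^{-O(n^2)}\,M^{2(n-s)/(s+1)}$$

nodes (Theorem 5.4). The disjunctions may have coefficients of any magnitude. The bound persists when split cuts are added and counted, provided that both the cuts and their disjunctions have at most $s$ nonzero coefficients. We also prove an upper bound for all infeasible knapsacks with relatively prime coefficients (Theorem 6.1). For fixed $n$ and $s$, the two theorems determine the worst-case exponent to within 1, and exactly in the cases listed in the abstract.

Our lower bounds exhibit many integer points, of which each leaf can contain only a few. This idea goes back to the hiding sets of Kaibel and Weltge [11], which Gläser and Pfetsch [8] applied to B&B. The main new ingredient is Lemma 5.2, which counts the integer points near the knapsack hyperplane in a polyhedron defined by sparse inequalities. We first specify the trees under study.

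## 2 Branch-and-bound with sparse disjunctions

A vector is *$s$-sparse* if it has at most $s$ nonzero entries. Let $P\subseteq\mathbb R^n$ be a rational polytope without integer points. An *$s$-sparse proof* for $P$ is a binary tree of polytopes whose root is $P$ and whose leaves are empty. The children of an internal node $Q$ are

$$Q\cap\{\pi x\le b\}\quad\text{and}\quad Q\cap\{\pi x\ge b+1\},\tag{1}$$

where $b\in\mathbb Z$ and $\pi\in\mathbb Z^n$ is $s$-sparse. The *size* of a tree is its number of nodes. We write $\mathrm N_s(P)$ for the least size of an $s$-sparse proof.

The algorithm of [14] picks any point of the current polytope $Q$, not necessarily a vertex, and a variable $x_i$ that is fractional there. It then branches in one of two ways.

- *Binary branching* applies (1) with $\pi x=x_i$, and with $b$ the chosen value rounded down. Each run is thus a 1-sparse proof.
- *Integer branching* [1] creates a child $Q\cap\{x_i=j\}$ for every integer $j$ in the range of $x_i$ on $Q$.

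The *width* of $\pi$ on $Q$ is $\max_Q\pi x-\min_Q\pi x$. If an integer vector $\pi$ has width $h$, then repeated use of (1) splits $Q$ into two empty leaves and at most $h+1$ nonempty slices $Q\cap\{\pi x=j\}$, $j\in\mathbb Z$. We call this *fixing* $\pi x$.

## 3 Infeasible knapsack equations

Let $n\ge2$, and let $a_0$ and $a_1\le\dots\le a_n$ be positive integers. From now on, $a=(a_1,\dots,a_n)$ and

$$P=\{x\in\mathbb R^n\mid ax=a_0,\ x\ge0\}.\tag{2}$$

The instance is *integer-infeasible* if $P\cap\mathbb Z^n=\emptyset$. When $\gcd(a_1,\dots,a_n)=1$, the largest such $a_0$ is the Frobenius number $F(a)$. For two coefficients, $F(a_1,a_2)=a_1a_2-a_1-a_2$.

We call $ax$ the *weight* of $x$. The *cell* of a node is the polyhedron defined by $x\ge0$ and the branching inequalities leading to the node, without the knapsack equation. In any proof, the cells of the leaves are disjoint and cover $\mathbb Z^n_{\ge0}$. Each is convex and misses the hyperplane $ax=a_0$, so it lies strictly on one side.

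For the upper bound we need the flatness theorem [12] in the following form. There is an $\omega=O(n^2)$, $\omega\ge1$, such that every nonempty rational polytope $Q$ in at most $n$ variables without integer points satisfies one of the following.

- **(F1)** Some integer vector takes a constant, non-integer value on $Q$.
- **(F2)** Some integer vector has positive width at most $\omega$ on $Q$.

Indeed, (F1) holds exactly when the affine hull of $Q$ contains no integer point [17, Corollary 4.1a]. Otherwise (F2) follows by applying [12] to the lattice of integer points in that affine hull.

## 4 Variable branching on the knapsack problem

For $1\le j\le n$, let $L_j$ be the number of nonnegative integer vectors $(x_{j+1},\dots,x_n)$ with $\sum_{i>j}a_ix_i\le a_0$. In particular, $L_n=1$. Put

$$V=\frac{a_0^{n-1}}{(n-1)!\,a_2\cdots a_n},\qquad V^+=\Big(1+\frac{na_n}{a_0}\Big)^{n-1}V.$$

The optimal trees below branch on the variables in order of decreasing coefficient. Kolpakov and Posypkin [13] showed this order to be optimal for the 0–1 subset sum problem.

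**Theorem 4.1.** *Let the instance (2) be integer-infeasible.*

1. *The least size of a run with binary branching is*
$$\mathrm N_1(P)=4L_1+2(L_2+\dots+L_n)-1,$$
*which lies between $4V$ and $4V^+$. No run has size greater than $2\lceil 2a_n/a_1\rceil V^+$.*
2. *The least size of a run with integer branching is $L_1+\dots+L_n$, which lies between $V$ and $V^+$.*

*Proof of Statement 1:* Call a point of $\mathbb Z^n_{\ge0}$ *light* if its weight is below $a_0$, and *heavy* otherwise. Order points componentwise.

A light point is maximal exactly when $ax+a_1>a_0$. Hence each vector counted by $L_1$ extends to exactly one maximal light point. A heavy point whose first nonzero coordinate is $x_j$ is minimal exactly when $ax-a_j<a_0$. These minimal points correspond bijectively to the vectors counted by $L_j$. So there are $L_1$ maximal light points and $L_1+\dots+L_n$ minimal heavy points.

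The cells of a 1-sparse proof are boxes, and boxes are closed under componentwise maxima and minima. The maximum of two distinct maximal light points is heavy, and the minimum of two distinct minimal heavy points is light. A leaf cell cannot contain both a light and a heavy point. It therefore contains at most one of the points just counted, and there are at least $2L_1+L_2+\dots+L_n$ leaves.

We now describe a run attaining this number. Suppose that $x_{j+1},\dots,x_n$ have been fixed, leaving capacity $b\ge0$. By infeasibility, $b/a_j\notin\mathbb Z$.

If $j\ge2$, branch on $x_j$ at the thresholds $\lfloor b/a_j\rfloor,\dots,1,0$, continuing each time in the "$\le$" child. Each step cuts off a point of the current polytope, because $x_1$ is still free. We obtain one empty leaf, and one node for each value $x_j=0,\dots,\lfloor b/a_j\rfloor$. If $j=1$, a single branching gives two empty leaves.

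Stage $j$ is reached $L_j$ times, so the run has $2L_1+L_2+\dots+L_n$ leaves. The formula follows, since a binary tree with $t$ leaves has $2t-1$ nodes.

Next, let $L^+$ count the nonnegative integer vectors $(x_2,\dots,x_n)$ of weight at most $a_0+a_n$. Minimal heavy points have weight below $a_0+a_n$, and no two agree in $(x_2,\dots,x_n)$. This gives the third inequality in

$$V\le L_1\le L_1+\dots+L_n\le L^+\le V^+.\tag{3}$$

For the outer inequalities, attach the cube $[0,1)^{n-1}$ to each counted vector. The cubes for $L_1$ cover the simplex of capacity $a_0$, which has volume $V$. Those for $L^+$ lie in the simplex of capacity $a_0+na_n$, which has volume $V^+$. Thus $4V\le\mathrm N_1(P)\le4V^+$.

Finally, consider a leaf of an arbitrary run, created by $x_i\le b$. Its parent contains a point with $b<x_i<b+1$. Rounding this coordinate down gives a point of the leaf cell with weight in $(a_0-a_n,a_0)$. So the cell lies below the hyperplane, and its top corner is an integer point with weight in the same interval. Likewise, the bottom corner of a leaf cell created by $x_i\ge b+1$ has weight in $(a_0,a_0+a_n)$. These corners are distinct, and at most $\lceil2a_n/a_1\rceil L^+$ nonnegative integer points satisfy $|ax-a_0|<a_n$. Now apply (3). □

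*Proof of Statement 2:* While at least two variables are free and the remaining capacity is $b$, each free $x_i$ ranges over $[0,b/a_i]$. A node with one free variable has no children.

We show by induction on $h\le n-1$ that there are at least $L_{n-h}$ nodes at depth $h$. This is clear for $h=0$. Let the root branch on $x_i$, and let $I$ index the $h-1$ largest of the other coefficients. By induction, the child $x_i=y$ has at least as many descendants $h-1$ levels below it as there are nonnegative integer vectors on $I$ of weight at most $a_0-a_iy$. Summing over $y$ counts the vectors on $I\cup\{i\}$ of weight at most $a_0$. This count is at least $L_{n-h}$, which is the count for the $h$ largest coefficients.

The order $x_n,\dots,x_2$ gives equality at every depth, and (3) gives the estimates. □

## 5 A Fibonacci knapsack problem

Let $1\le s<n$, and let $f_0=0$, $f_1=1$, $f_2=1,\dots$ be the Fibonacci numbers. Take $M=f_{k+1}\ge4000n^2$ and $d=f_k$, so that $M/2\le d\le M$. We consider integer-infeasible instances with

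$$a_i=M+(i-1)d\quad(i=1,\dots,n),\qquad a_0\ge M^2/4.\tag{4}$$

One may take $a_0=Md-M-d$, because every $a_i$ is a nonnegative integer combination of $M$ and $d$. Hence one may also take $a_0=F(a)$. Since $\gcd(a_1,a_2)=1$, infeasibility implies $a_0<a_1a_2\le2M^2$.

The useful feature of (4) is that any two coefficients have short integer combinations close to any prescribed value in $[0,M]$.

**Lemma 5.1.** *Let $i<i'$, $1\le R\le M$ and $0\le\xi\le M$. There is a $y\in\mathbb Z^n$, supported on $\{i,i'\}$, with $\|y\|_\infty\le nR$ and $|ay-\xi|\le3nM/R$.*

*Proof:* Choose $q=f_l$ with $2\le l\le k+1$ and $R/2\le q\le R$, and put $q'=f_{l-1}$. The standard relations $|f_kf_l-f_{k+1}f_{l-1}|=f_{k+1-l}$ and $f_lf_{k+1-l}\le f_{k+1}$ give $|d/M-q'/q|\le1/q^2$.

Let $\delta=i'-i$, and let $h\in[0,q]$ be an integer nearest to $q\xi/(\delta M)$. As $q$ and $q'$ are coprime, there are integers $\mu,\nu$ with $q\mu+q'\nu=h$ and $0\le\nu<q$. Then $|\mu|\le q$, and

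$$\Big|M\mu+d\nu-\frac\xi\delta\Big|\le\frac{M\nu}{q^2}+\frac M{2q}\le\frac{3M}R.$$

Set $y_i=(i'-1)\mu-\nu$ and $y_{i'}=\nu-(i-1)\mu$. Then $ay=\delta(M\mu+d\nu)$, and both bounds follow. □

Fix a parameter $\beta\in[0,1]$. Let $m_\beta$ be the minimum of $r+\beta g$ over all integers $0\le g\le r$ satisfying

$$(r-g)\frac{s+1}2+gs\ge n.\tag{5}$$

The choice $r=n$, $g=0$ shows that $m_\beta\le n$. For a real matrix $W$ with $n$ columns, define

$$D(W,R)=\{z\in\mathbb R^n\mid\|z\|_2\le R,\ \|Wz\|_1\le M/R^\beta\}.$$

We write $\#D$ for the number of integer points in a set $D$. By the usual volume argument, a ball of radius $\rho$ in an $l$-dimensional normed space can be partitioned into at most $(1+4\rho/\varepsilon)^l$ sets of diameter at most $\varepsilon$. Taking differences within each part shows that the unit ball $D$ of any norm on $\mathbb R^n$ satisfies

$$\#(\lambda D)\le(1+4\lambda)^n\,\#D.\tag{6}$$

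**Lemma 5.2.** *Let $1\le R\le M$. Suppose that $W$ has $s$-sparse real rows $w^1,\dots,w^r$, where $0\le r\le n$, and that*

$$\Big\|a-\sum_jw^j\Big\|_2\le(n-r)\frac M{R^{1+\beta}}.\tag{7}$$

*Then $\#D(W,R)\le\Gamma^{r+1}R^{\,n-m_\beta}$, where $\Gamma=(675n^4)^n$.*

*Proof:* We use induction on $r$. If $R\le n$, then $\#D(W,R)\le(2n+1)^n\le\Gamma$. So let $R>n$. The right side of (7) is then smaller than every $a_i$, and hence $W$ has no zero column. In particular $r\ge1$, which also settles the base case.

Call a coordinate *private* to a row if that row alone is nonzero there. Call a row *rich* if it has at least two private coordinates, and let $g\le n/2$ be the number of rich rows. Let each coordinate share one unit equally among the rows that are nonzero there. A rich row receives at most $s$, and any other row receives at most $1+(s-1)/2$. Thus (5) holds, and $r+\beta g\ge m_\beta$.

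Put $\eta=\min\{\|cW\|_2:\|c\|_\infty=1\}$. Let $R'$ be the point of $[1,R]$ nearest to $(M/\eta)^{1/(1+\beta)}$, with $R'=R$ if $\eta=0$. We claim that

$$\#D(W,R)\le(75n^4)^n\,(R/R')^{\,n-m_\beta}\,\#D(W,R').\tag{8}$$

This is trivial if $R'=R$, so suppose that $R'<R$. Write $H=M/R^\beta$ and $H'=M/(R')^\beta$. Then $H\le H'\le M$ and $\eta\ge H'/R'>0$, so $W$ has rank $r$. We prove (8) by counting in two ways the integer points of

$$E=\{z\mid\|z\|_2\le3n^3R,\ \|Wz\|_1\le3n^3H'\}.$$

*Upper count.* Let $z^\perp=(cW)^{\mathsf T}$ be the component of a vector $z$ orthogonal to $\ker W$. We have $\|z^\perp\|_2^2=cWz\le\|c\|_\infty\|Wz\|_1$ and $\eta\|c\|_\infty\le\|z^\perp\|_2$. Hence $\|z^\perp\|_2\le\|Wz\|_1/\eta$.

Partition $E$ so that, within each part, the projections onto $\ker W$ have Euclidean diameter at most $R'/2$ and the vectors $Wz$ have $\ell_1$-diameter at most $H'/2$. This takes at most $(1+24n^3R/R')^{n-r}(1+24n^3)^r$ parts. The difference $z$ of two points in one part has $\|z^\perp\|_2\le R'/2$, and so lies in $D(W,R')$. Therefore

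$$\#E\le(25n^3)^n\,(R/R')^{\,n-r}\,\#D(W,R').\tag{9}$$

*Lower count.* For each rich row $j$, choose a multiple $\xi_j$ of $9n^2H$ in $[0,H']$. There are at least $(R/R')^\beta/(9n^2)$ choices per row. Apply Lemma 5.1 with the target $\xi_j$ to two private coordinates of row $j$. This gives an integer vector $y^j$ with $\|y^j\|_2\le2nR$, on which all other rows vanish. By (7),

$$|w^jy^j-\xi_j|\le\frac{3nM}R+\frac{nH}R\cdot2nR\le4n^2H.$$

Consider the translate $D(W,R)+\sum_jy^j$. Its points satisfy $\|z\|_2\le(1+n^2)R$ and $\|Wz\|_1\le H+g(H'+4n^2H)\le3n^3H'$, so it lies in $E$. They also satisfy $|w^jz-\xi_j|\le(4n^2+1)H<9n^2H/2$ for every rich row $j$. Different choices of $(\xi_j)$ therefore give disjoint translates. Since $(9n^2)^g\le(3n)^n$, we obtain

$$\#E\ge(3n)^{-n}\,(R/R')^{\beta g}\,\#D(W,R).\tag{10}$$

Inequalities (9) and (10), together with $r+\beta g\ge m_\beta$, prove (8).

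*Removing a row.* If $R'=1$, then $\#D(W,R')\le2n+1\le9^n$, and (8) proves the lemma. Otherwise $\eta\le M/(R')^{1+\beta}$. Take $c$ attaining $\eta$. After changing its sign and reordering the rows if necessary, we may assume that $c_r=1$.

Let $W'$ have the $s$-sparse rows $(1-c_j)w^j$ for $j<r$. Their sum is $\sum_{j\le r}w^j-cW$, which is within distance $(n-r+1)M/(R')^{1+\beta}$ of $a$. So the induction hypothesis applies to $W'$ and $R'$. As $0\le1-c_j\le2$, we have $D(W,R')\subseteq2D(W',R')$. By (6),

$$\#D(W,R')\le9^n\,\Gamma^r\,(R')^{\,n-m_\beta}.$$

Substituting this in (8) completes the induction. □

We also need many integer points just below the hyperplane.

**Lemma 5.3.** *At least $(16n^2)^{-n}M^{n-1-\beta}$ points $x\in\mathbb Z^n_{\ge0}$ satisfy*

$$0<a_0-ax<500n^2M^{1-\beta}.\tag{11}$$

*Proof:* Put $\Delta=250n^2$, so that $\Delta\le M/16$. Choose integers $x_3,\dots,x_n\in[0,M/(16n^2)]$ and $l\in[1,\lceil M^{1-\beta}\rceil]$. Then

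$$\zeta=a_0-\sum_{i\ge3}a_ix_i-\Big(l-\frac12\Big)\Delta\ \ge\ \frac{M^2}4-\frac{M^2}{16}-\frac{M^2}{16}=\frac{M^2}8.$$

Let $\bar x_2=\lceil M/40\rceil$ and $\bar x_1=\lfloor(\zeta-a_2\bar x_2)/M\rfloor$. We have $\bar x_1\ge M/8-M/20-3\ge M/40$, and $\xi=\zeta-a_1\bar x_1-a_2\bar x_2$ lies in $[0,M)$.

Lemma 5.1, applied to the coordinates $1,2$ with $R=M/(40n)$, gives $y$ with $\|y\|_\infty\le M/40$ and $|ay-\xi|\le120n^2<\Delta/2$. Set $x_1=\bar x_1+y_1$ and $x_2=\bar x_2+y_2$. Then $x\ge0$ and $(l-1)\Delta<a_0-ax<l\Delta$. Hence (11) holds, and different choices of $(l,x_3,\dots,x_n)$ give different points. □

We can now prove our main result. Define

$$e_-(n,s)=\max\Big\{\frac{2(n-s)}{s+1},\ \Big\lceil\frac{2n}{s+1}\Big\rceil-2,\ \Big\lceil\frac ns\Big\rceil-1\Big\}.$$

**Theorem 5.4.** *There are constants $c_n=n^{-O(n^2)}$ with the following property. Let $1\le s<n$, and let $P$ be an integer-infeasible instance of the form (4), with $M=f_{k+1}\ge4000n^2$. Then $\mathrm N_s(P)\ge c_nM^{\,m_\beta-1-\beta}$ for every $\beta\in[0,1]$. In particular,*

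$$\mathrm N_s(P)\ \ge\ c_nM^{\,e_-(n,s)}\ \ge\ c_nM^{\,2(n-s)/(s+1)}.$$

*Proof:* Consider a leaf cell that contains one of the points of Lemma 5.3. The cell is defined by $s$-sparse inequalities, and the maximum of $ax$ over it is less than $a_0$. Take an optimal dual solution with at most $n$ positive entries, and scale the corresponding inequalities by those entries. We obtain $s$-sparse inequalities $w^jx\le b_j$, $j=1,\dots,r\le n$, which are valid on the cell and satisfy

$$\sum_jw^j=a,\qquad\sum_jb_j<a_0.$$

Let $x$ be a point of the cell satisfying (11). The slacks $b_j-w^jx$ are nonnegative, and their sum is less than $500n^2M^{1-\beta}$. Also $\|x\|_1<a_0/M<2M$. The difference of two such points therefore lies in $1000n^2D(W,M)$. By (6) and Lemma 5.2, the cell contains at most

$$(4001n^2)^n\,\Gamma^{n+1}M^{\,n-m_\beta}$$

of the points of Lemma 5.3. The leaf cells cover all those points. This proves the first bound, with $1/c_n=(16n^2)^n(4001n^2)^n\Gamma^{n+1}$.

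Condition (5) is equivalent to

$$r+\frac{s-1}{s+1}\,g\ \ge\ \frac{2n}{s+1}.$$

So $m_\beta\ge2n/(s+1)$ for $\beta=(s-1)/(s+1)$, and $m_1\ge\lceil2n/(s+1)\rceil$ by integrality. Condition (5) also implies $rs\ge n$, so $m_0\ge\lceil n/s\rceil$. These three values of $\beta$ give the three terms of $e_-(n,s)$. □

The question of how to include cutting planes in the count was raised in [14]. For sparse cuts we can use the simulation of Basu et al. [3, Theorem 1.9]. A *split cut* at a node $Q$ is a rational inequality valid for both sets in (1). Chvátal–Gomory cuts are a special case.

**Corollary 5.5.** *Suppose that a branch-and-cut proof for an instance of Theorem 5.4 has $N$ nodes and $K$ split cuts. Suppose also that all its cuts, and all disjunctions used for branching or cutting, are $s$-sparse. Then $N+4K\ge c_nM^{e_-(n,s)}$.*

*Proof:* Scale each cut $\alpha x\le\alpha_0$ to integer data, and replace it by a branching on $\alpha x$. The child with $\alpha x\ge\alpha_0+1$ is refuted by the disjunction that produced the cut. The result is an $s$-sparse proof with four additional nodes per cut. □

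## 6 Tightness of the bounds

We start with two examples from [14]. For $a=(12223,12224,36672)$ and $a_0=149389505$, the bounds given there for binary branching are $99{,}568{,}562$ and about $2.6\times10^{13}$. Here $L_1$ counts the nonnegative integer solutions of $x_2+3x_3\le12221$. So $L_1=24{,}902{,}325$ and $L_2=4074$. By Theorem 4.1, the smallest tree has exactly $99{,}617{,}449$ nodes, and every run has fewer than $3.5\times10^8$. With integer branching the minimum is $24{,}906{,}400$.

The size does depend on the branching choices, although [14] treats it as independent of them. For $26x_1+49x_2=391$, integer branching takes 9 nodes if it starts with $x_2$, and 17 if it starts with $x_1$. The minimum for binary branching is 33, whereas [14] counts 48.

We turn to sparse disjunctions. Define

$$e_+(n,s)=\Big\lceil\frac n{s+1}\Big\rceil+\Big\lfloor\frac n{s+1}\Big\rfloor-1.$$

**Theorem 6.1.** *Let $1\le s<n$. Every integer-infeasible instance (2) with $\gcd(a_1,\dots,a_n)=1$ satisfies*
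$$\mathrm N_s(P)\le n^{O(n)}\,a_n^{\,e_+(n,s)}.$$

The proof handles blocks of $s+1$ variables, although a disjunction can use only $s$ of them. The first part of the next lemma is Lenstra's recursion [16], and the second adapts it to such blocks.

**Lemma 6.2.** *Let $Q$ be a nonempty rational polytope without integer points.*

1. *If $Q$ has at most $s$ variables, it has an $s$-sparse proof of size $n^{O(n)}$.*
2. *Suppose that $Q\subseteq\mathbb R^{s+1}$ and $\dim Q\le s-1$, and that an integer vector $\lambda$ with an entry $\lambda_i=\gamma>0$ is constant on $Q$. Then $Q$ has an $s$-sparse proof of size $\gamma\,n^{O(n)}$.*

*Proof:* In the first part, (F1) gives a proof with two leaves. Under (F2), fixing the vector of small width leaves at most $\omega+1$ slices of smaller dimension, and we recurse.

For the second part, suppose first that (F1) holds with a vector $\mu$. Dividing by the greatest common divisor of its entries, we may assume that $\mu$ is primitive. The integer vectors constant on $Q$ are the integer points of a rational subspace of dimension at least two. So one of them, say $\nu$, is such that $\mu,\nu$ extend to a basis of $\mathbb Z^{s+1}$. The minors $\mu_j\nu_l-\mu_l\nu_j$ then have greatest common divisor 1.

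Each vector $\sigma^j=\mu_j\nu-\nu_j\mu$ is constant on $Q$, and is $s$-sparse because its $j$th entry is zero. The identity

$$\mu_l\sigma^j-\mu_j\sigma^l=(\mu_j\nu_l-\mu_l\nu_j)\,\mu$$

shows that $\mu$ is an integer combination of the $\sigma^j$. Hence some $\sigma^j$ has a non-integer value on $Q$, and one $s$-sparse disjunction refutes $Q$.

Now suppose that (F2) holds with a vector $q$. The vector $\gamma q-q_i\lambda$ is $s$-sparse and has width at most $\gamma\omega$. Fixing it gives at most $\gamma\omega+1$ slices of smaller dimension, on which $qx$ takes distinct constant values. At most $\omega+1$ of these values are integers, and we recurse on those slices. All other slices satisfy (F1).

Thus the number of leaves $T(h)$ needed in dimension at most $h$ satisfies $T(0)=2$ and $T(h)\le2\gamma\omega+4+(\omega+1)T(h-1)$. This gives the claimed bound. □

*Proof of Theorem 6.1:* The affine hull of $P$ contains integer points, so (F2) holds with some vector $p$. Evaluating $p$ at the vertices of $P$ shows that the ratios $p_j/a_j$ are not all equal, and that they differ by at most $\omega/a_0$.

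Put $\pi^i=a_ip-p_ia$. Then $\pi^i_i=0$ and $|\pi^i_j|\le\omega a_ia_j/a_0$, so

$$\sum_j|\pi^i_j|\,x_j\le\omega a_n\qquad\text{for all }x\in P.\tag{12}$$

Hence the restriction of $\pi^i$ to any set of coordinates has width at most $2\omega a_n$ on $P$. For each $j$, some $\pi^i_j$ is a nonzero integer, so (12) also gives $x_j\le\omega a_n$ on $P$.

Write $n=t(s+1)+\rho$ with $0\le\rho\le s$, and first assume that $\rho\ge1$. Divide the coordinates into $t$ blocks of size $s+1$ and a remainder of size $\rho$. A subscript $B$ denotes restriction to $B$. For each block $B$, we fix two linearly independent $s$-sparse forms.

- If $p_i/a_i\ne p_j/a_j$ for some $i,j\in B$, put $\gamma_B=\gcd(a_i,p_i)$ and fix $\pi^i_Bx_B/\gamma_B$ and $\pi^j_Bx_B$. Then $a_Bx_B$ and $p_Bx_B$ are constant. So is some integer combination of $a_B$ and $p_B$ whose $i$th entry is $\gamma_B$.
- Otherwise, choose $i\in B$ and $l\notin B$ with $p_l/a_l\ne p_i/a_i$. Then $\pi^l_B$ is a nonzero multiple of $a_B$. Put $\gamma_B=1$, and fix $x_i$ and the restriction of $\pi^l$ to $B\setminus\{i\}$. Again $a_Bx_B$ is constant.

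Each block multiplies the number of open nodes by at most $(2\omega+1)^2a_n^2/\gamma_B$. Afterwards every $a_Bx_B$ is determined by the two equations of its block. So each open node is a Cartesian product, with one polytope for each block and one for the remainder.

One factor of this product has no integer point. Lemma 6.2 refutes that factor, and with it the node, in size $n^{O(n)}\max_B\gamma_B$. The total size is at most

$$n^{O(n)}\,\max_B\gamma_B\ \prod_B\frac{a_n^2}{\gamma_B}\ \le\ n^{O(n)}a_n^{2t}.$$

If $\rho=0$, we treat only $t-1$ blocks in this way and fix one further variable, at the cost of a factor $\omega a_n+1$. The remainder then has $s$ variables, and the same argument gives size $n^{O(n)}a_n^{2t-1}$. □

**Corollary 6.3.** *Fix $1\le s<n$. Let $S(A)$ be the maximum of $\mathrm N_s(P)$ over integer-infeasible instances with $\gcd(a_1,\dots,a_n)=1$ and $a_n\le A$. As $A\to\infty$,*

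$$S(A)=\Omega\big(A^{e_-(n,s)}\big)\qquad\text{and}\qquad S(A)=O\big(A^{e_+(n,s)}\big).$$

*The two exponents differ by at most 1. They are equal if $s=1$, if $s=n-1$, or if $n\bmod(s+1)>(s+1)/2$.*

*Proof:* Apply Theorem 6.1, and Theorem 5.4 with a Fibonacci number $M\in[A/(2n),A/n]$. With $t$ and $\rho$ as above, $e_+$ is $2t-1$ if $\rho=0$ and $2t$ otherwise. The term $\lceil2n/(s+1)\rceil-2$ equals $e_+$ when $\rho>(s+1)/2$, and equals $e_+-1$ otherwise. The term $\lceil n/s\rceil-1$ equals $e_+$ when $s=1$ or $s=n-1$. □

Decomposable knapsacks refuted by a single split would not suffice for this result. Let $a=pM+r$, with $p>0$ and $r$ fixed and $a_0=O(M^2)$, and suppose that $b<px<b+1$ on $P$ for an integer $b$. Divide the variables into $\lceil n/s\rceil$ blocks of size at most $s$, and fix $p_Bx_B$ on all blocks but one. A single disjunction on the last block then closes each node, so $O(M^{\lceil n/s\rceil-1})$ nodes suffice. For $n=24$ and $s=4$ this is $O(M^5)$, while the instances (4) need $\Theta(M^8)$.

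## 7 Concluding remarks

For variable branching, Theorem 4.1 gives the exact minimum on every infeasible instance. It shows that the lower bounds of [14] hold for all branching rules, and that they are asymptotically sharp, constants included, when $n$ is fixed and $a_0/a_n\to\infty$. The growth rate $M^{n-1}$ is the case $s=1$ of a trade-off between sparsity and size, whose worst-case exponent is $2n/(s+1)-O(1)$.

Two questions remain open. First, we have not determined the exact exponent when $2\le s\le n-2$ and $n\bmod(s+1)\le(s+1)/2$. In the smallest such case, $n=4$ and $s=2$, Theorem 5.4 with $\beta=1/2$ gives the exponent $3/2$, and Theorem 6.1 gives $2$. Our lower bound uses only that the leaf cells cover the integer points, so the tree structure may yield more. Second, Corollary 5.5 does not cover dense cuts derived from sparse disjunctions, such as lift-and-project cuts.
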